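# FROM INDEPENDENT DRAWS TO ORTHOGONAL BASES: HIGH-DIMENSIONAL LIMITS ON THE OUTPUT RISK OF RANDOM-FEATURE ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random-feature attention is often analyzed with independent features and run with orthogonal ones. MINT, for example, fits its proposal to an exact output-risk formula for independent draws and then deploys orthogonal features. We determine how far this change can move the risk in high dimension. We assume that the head dimension $d$ grows, that the $M$ feature directions form complete orthonormal bases, and that $M$ and the Kullback–Leibler divergence from proposal to target are polynomial in $d$. Importance weights may have infinite variance. The orthogonal risk then equals the independent risk $R$ minus an explicit quadratic correction, up to $o(R)+\rho^2\exp(-d^{1/2-o(1)})$, where $\rho$ is the radius of the values around the exact output. A lower bound follows: if $\nu=MR/\rho^2\ge e^2$, orthogonality removes at most a fraction $e^2\log^2\nu/\nu+o(1)$ of the risk. A four-key row attains this order for each fixed $\nu$, and an analogous cap limits recalibration for orthogonal features. Conversely, we construct three-key rows and three-component Gaussian proposals for which orthogonality multiplies an exponentially small risk by $e^{\Omega(d)}$. The same construction shows that the exponent $1/2$ in the remainder is optimal.

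## 1 INTRODUCTION

Positive random features replace softmax attention by a ratio of two Monte Carlo sums (Choromanski et al., 2021). Both sums use the same *bank* of $M$ vectors, drawn from a *proposal*. Anonymous (2027) gives an exact integral for the expected squared error of this ratio, the *output risk*, under independent and identically distributed (iid) draws. Their method, MINT, fits Gaussian mixture weights by minimizing that integral.

Their main language-model comparisons use a different sampling law, orthogonal random features (ORF; Yu et al., 2016), and they test the transfer between the two laws empirically. This leaves two questions. How much could be gained by analyzing and calibrating the orthogonal bank itself? And does a small iid risk guarantee a small orthogonal risk?

Variance calculations do not answer either question. When the proposal covers its target poorly, a few features carry most of the weight and the denominator does not concentrate. The risk can then be driven by banks that miss every heavy feature. This event involves all $M$ directions, whose orthogonal law is singular with respect to their iid law.

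We make three contributions. The first two assume complete orthogonal bases, growing dimension, and polynomial budget and Kullback–Leibler divergence.

1. **An orthogonal risk formula.** One additional Laplace expectation converts the iid formula into an asymptotic formula for ORF, with no assumption on the variance of the weights (Section 3).
2. **A lower bound on orthogonal risk.** Once the risk greatly exceeds $\rho^2/M$, neither orthogonality nor recalibration for it removes more than a small fraction. We determine the order of the largest saving from orthogonality (Sections 4.1 and 4.2).
3. **A matching counterexample.** Within MINT's proposal family, orthogonality can increase the risk exponentially. The iid guarantee stops transferring at risk $\rho^2\exp(-d^{1/2+o(1)})$ (Section 4.3).

## 2 Related Work

**Orthogonal features and attention.** Choromanski et al. (2021) prove that orthogonality lowers the mean-squared error of standard positive kernel estimates. Lin et al. (2020) obtain concentration from negative dependence, for classes of integrands depending on one projection. Reid et al. (2025) use a Taylor expansion to explain why a coupling that lowers kernel variance need not improve attention. The iid formula of Anonymous (2027) retains the random denominator through a Laplace representation (de la Peña et al., 2025). We start from the same representation.

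**Orthogonal Monte Carlo.** The closest results concern plain averages. Goldstein et al. (2017) bound their variance over a random basis through the spherical Radon transform. Rowland et al. (2019) show that orthogonality can increase this variance, and Petrovic et al. (2026) compute it in spherical harmonics. That calculation removes degree two and inflates the variance by at most $1+3/(d+1)$. The special role of degree two is therefore known. We establish when it persists under random normalization with heavy weights, for which we know of no earlier comparison.

**Sampling by subspaces.** Our main external tool is the equator-sampling inequality of Klartag & Regev (2011). We also follow their strategy of removing one dimension at a time. Their subspace theorem operates at scale $\exp(-d^{1/3})$, which they note is tight for that statement. We reach exponent $1/2$ for output risk by using an approximate Doob transform and estimating drifts. Our bound on the quadratic correction uses the hypercontractive argument of Kahn et al. (1988).

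## 3 From Independent to Orthogonal Output Risk

Section 3.1 defines the two banks, Section 3.2 compares their risks, and Section 3.3 outlines the proof. Throughout, $d\ge3$, logarithms are natural, and $C$ denotes a large absolute constant that may change between occurrences.

### 3.1 One proposal and two banks

A *row* consists of a query $x\in\mathbb R^d$, keys $y_1,\dots,y_L\in\mathbb R^d$, and values $v_j$ of any finite dimension. Let $\alpha_j\propto e^{x^\top y_j}$ be the attention weights, $o=\sum_j\alpha_jv_j$ the output, and $\rho=\max_j\|v_j-o\|>0$. Put $p_j=\mathcal N(x+y_j,I_d)$ and $Q=\sum_j\alpha_jp_j$. For a proposal density $q$, importance-corrected positive features give

$$\widehat o-o=\frac{\sum_mZ(\omega_m)}{\sum_mW(\omega_m)},\qquad W=\frac Qq,\qquad Z=\frac{\sum_j\alpha_j(v_j-o)p_j}{q}.\tag{1}$$

Our general bounds use only $W>0$, $\mathbb EW\le1$ and $\|Z\|\le\rho W$. They therefore also cover self-normalized importance sampling of other bounded functions.

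A draw $\omega\sim q$ is a measurable function of a uniform direction $u\in S^{d-1}$ and an independent *mark* $\eta$. For MINT and its variant MINT#, the mark contains a component label $r$ and a $\chi_d$ radius $\varrho$, and $\omega=c_r+\Sigma^{1/2}\varrho u$. Marks are always iid.

The *iid bank* has independent directions. The *orthogonal bank* uses the columns of $M/d$ independent Haar orthogonal matrices, so $M$ is a multiple of $d$. Write $R_M$ and $R_M^\perp$ for $\mathbb E\|\widehat o-o\|^2$ under the two laws.

### 3.2 A finite-budget formula for orthogonal banks

Let $a(t)=\mathbb Ee^{-tW}$, $b(t)=\mathbb E[Ze^{-tW}]$ and $c(t)=\mathbb E[\|Z\|^2e^{-tW}]$. The identity $S^{-2}=\int_0^\infty te^{-tS}dt$ and independence give the formula of Anonymous (2027):

$$R_M=\int_0^\infty t\left[Mc(t)a(t)^{M-1}+M(M-1)\|b(t)\|^2a(t)^{M-2}\right]dt.\tag{2}$$

A traceless quadratic form sums to zero over every orthonormal basis. To measure this cancellation, let a bar denote averaging over the mark, and let $\Pi$ project onto spherical harmonics of degree two. Define

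$$b_2(t)^2=\left\|\Pi\,\overline{Ze^{-tW}}\right\|_2^2=\frac{d(d+2)}2\left\|\mathbb E\left[Ze^{-tW}\otimes\left(uu^\top-\frac{I_d}d\right)\right]\right\|_F^2,$$

$$\Delta_M=M\int_0^\infty t\,b_2(t)^2a(t)^{M-1}dt.\tag{3}$$

Since $b_2(t)^2\le c(t)$, we have $0\le\Delta_M\le R_M$. Like (2), the correction involves only single-draw expectations.

**Theorem 1** (Orthogonal output risk). *Let $M$ be a multiple of $d$ and $\ell=\log M$. Suppose $K\ge C\ell$ and $\theta:=K\ell^3/\sqrt d\le1/C$. Every row and proposal satisfy*

$$\left|R_M^\perp-(R_M-\Delta_M)\right|\le C\sqrt\theta\,R_M+\rho^2\big(1+\mathrm{KL}(q\|Q)\big)e^{-K/4}.\tag{4}$$

The divergence in (4) is mild. For a unit-covariance mixture it is at most $\log L+\frac12\max_{r,j}\|c_r-x-y_j\|^2$. In contrast, the coverage coefficient $\chi^2(Q\|q)$ can be exponential in these squared distances.

By the *polynomial regime* we mean that $d\to\infty$, $M$ is a multiple of $d$, and both $M$ and $\mathrm{KL}(q\|Q)$ are bounded by a fixed power of $d$. Rows and proposals may vary with $d$. Taking $K=8\sqrt d/\log^4d$ gives, uniformly in this regime,

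$$R_M^\perp=R_M-\Delta_M+o(R_M)+o\!\left(\rho^2e^{-\sqrt d/\log^4d}\right).\tag{5}$$

### 3.3 How normalization enters the proof

At a fixed $t$, the Laplace representation weights each bank by $\prod_me^{-tW_m}$. For iid draws this weight changes each marginal separately. In an orthogonal block, choosing one direction also changes the weight available to later directions.

We construct a sequential law that anticipates this change. Outside a rare event, it agrees with the weighted Haar law up to a factor close to one. Each of its steps is close to uniform in total variation, and such steps create little new quadratic content on the remaining subspace. Once the original quadratic part is subtracted, the residual sum is therefore nearly a martingale. Appendix A gives the proof.

## 4 Limits of Orthogonal Sampling

Theorem 1 reduces the benefit of orthogonality to $\Delta_M$. We bound this benefit and then show where the comparison fails.

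Table 1: **The effect of orthogonality depends on the size of the risk.** All entries concern the polynomial regime, with $\nu=MR_M/\rho^2$.

| Condition | Comparison | Result |
|---|---|---|
| $\nu\to\infty$ | $R_M^\perp=(1+o(1))R_M$ | Theorems 1, 2 |
| Fixed limit $\nu\ge e^2$ | Largest relative saving has order $\log^2\nu/\nu$ | Theorem 2, Example 1 |
| $R_M^\perp\ge\rho^2e^{-\sqrt d/\log^4d}$ | $R_M^\perp\le(1+o(1))R_M$ | Theorem 1 |
| $R_M^\perp\ge\rho^2e^{-\sqrt d\log d}$ | $R_M^\perp/R_M$ can be superpolynomial | Theorem 3 |
| No lower limit on risk | $R_M^\perp/R_M$ can be exponential | Theorem 3 |

### 4.1 How much orthogonality can save

Sampling from $Q$ itself gives risk at most $\rho^2/M$. The ratio $\nu=MR_M/\rho^2$ measures how far a proposal falls short of that benchmark.

**Theorem 2** (Lower bound on orthogonal risk). *If $\nu\ge e^2$, then $\Delta_M\le e^2(\log^2\nu/\nu)R_M$. In the polynomial regime, it follows that*

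$$R_M^\perp\ge\left(1-\frac{e^2\log^2\nu}{\nu}-o(1)\right)R_M.\tag{6}$$

Thus orthogonality cannot repair a large loss caused by poor coverage. The order of the saving is attained with the standard Gaussian proposal.

**Example 1** (A row attaining the order of the saving). Fix $\nu\ge e^2$ and choose $s$ with $\cosh(s^2)=1+2\nu$. Take $x=0$, keys $\pm se_1$ with value $1$, keys $\pm se_2$ with value $-1$, and $\omega=\varrho u\sim\mathcal N(0,I_d)$. As $M=d\to\infty$,

$$\frac{MR_M}{\rho^2}\to\nu,\qquad\liminf\left(1-\frac{R_M^\perp}{R_M}\right)\ge\frac{\log^2\nu}{4\nu}.$$

### 4.2 What recalibration can add

MINT shares a proposal across rows $i$ and minimizes $\mathcal F_M(q)=M\sum_i\beta_iR_{M,i}(q)$, with $\beta_i\ge0$. Define $\mathcal F_M^\perp$ likewise, and scale the row weights so that $\sum_i\beta_i\rho_i^2=1$.

**Corollary 1** (Limit on orthogonal recalibration). *Suppose the polynomial regime holds uniformly over the rows and a class of proposals, and that $\mathcal F^*=\inf_q\mathcal F_M(q)\ge e^2$. Every proposal in the class satisfies*

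$$\left(1-\frac{e^2\log^2\mathcal F^*}{\mathcal F^*}-o(1)\right)\mathcal F_M(q)\le\mathcal F_M^\perp(q)\le(1+o(1))\mathcal F_M(q).$$

*In particular, if $\mathcal F^*\to\infty$, a minimizer of the iid objective is asymptotically optimal for orthogonal banks.*

The class may vary centers and covariances as well as weights. Appendix B proves Theorem 2, Example 1 and Corollary 1.

### 4.3 Where the iid guarantee fails

For plain averages, orthogonality costs at most a factor $1+3/(d+1)$. No bounded factor suffices after normalization.

**Theorem 3** (Orthogonality can increase risk exponentially). *Let $d$ be sufficiently large, $M=d$, and $\sqrt d\log d\le K\le d/2$. There are a three-key row with values in $\{0,1\}$ and an equal-weight mixture of three unit-covariance Gaussians such that*

$$R_M^\perp\ge e^{-K},\qquad R_M^\perp\ge e^{K^2/(Cd)}R_M.\tag{7}$$

*The query, keys and centers have norms polynomial in $d$, so the example lies in the polynomial regime.*

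An error in this example requires one unusually large coordinate and the absence of several moderately large ones. These events are essentially independent in an iid bank. In an orthogonal block the squared coordinates of the directions sum to one, so the first event makes the second more likely (proof in Appendix C).

Taking $K=d/2$ gives an exponential ratio. Taking $K=\sqrt d\log d$ shows that the last term of (5) cannot be replaced by $\rho^2\exp(-d^{1/2+\varepsilon})$ for any fixed $\varepsilon>0$.

## 5 Conclusion

In the polynomial regime, orthogonal banks change finite-budget output risk through one quadratic correction, up to the errors in (5). When risk is far above $\rho^2/M$, this correction is negligible and the iid objective already identifies asymptotically optimal proposals. The iid guarantee transfers down to risk $\rho^2\exp(-d^{1/2+o(1)})$ and can fail below it. Incomplete blocks and coupled marks are not treated. The hypotheses of Theorem 1 also require dimensions far above 128, so it gives no numerical certificate for current attention heads.

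## AI USE STATEMENT

An AI system produced this paper and its proofs. The proofs have not been machine-checked, and no experiments were run.

## A Proof of the Orthogonal Risk Formula

Rescale the values so that $\rho=1$, and set

$$\lambda=K/M,\qquad h_0=\lceil\sqrt d\,\rceil,\qquad n=d-h_0,\qquad B=M/d.$$

The constant in the hypotheses of Theorem 1 is chosen last. Thus $d$ is large, $\theta$ is small, and each fixed power of $M$ below is at most $e^{K/8}$. Also $h_0\ge K\ell^3/\theta$, which verifies the range conditions in every use of Lemma 1. Constants in $O(\cdot)$ are absolute. Operators act on vector-valued functions coordinatewise.

### A.1 Restriction to a random hyperplane

For a subspace $H$ of dimension $h\in[h_0,d]$, let $\sigma_H$ denote averaging over its unit sphere and $\Pi_H$ the degree-two projection there. Norms $\|\cdot\|_k$ refer to the current sphere. We omit the subscript $H$ when $H=\mathbb R^d$.

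The centered Radon transform

$$\mathcal Df(u)=\sigma_{H\cap u^\perp}f-\sigma_Hf$$

is self-adjoint and annihilates constants and odd harmonics. By the Funk–Hecke formula, its multiplier in degree $2i\ge2$ is

$$(-1)^i\frac{1\cdot3\cdots(2i-1)}{(h-1)(h+1)\cdots(h+2i-3)}.$$

Consequently,

$$\frac{\|\Pi_HF\|_2^2}{(h-1)^2}\le\|\mathcal DF\|_2^2\le\frac{\|\Pi_HF\|_2^2}{(h-1)^2}+\frac{C\|F\|_2^2}{h^4}.\tag{8}$$

We use two published inequalities.

**Hypercontractivity** (Beckner, 1992). In every dimension, a degree-two spherical harmonic satisfies

$$\|P\|_k\le(k-1)\|P\|_2\qquad(k\ge2).\tag{9}$$

Minkowski's inequality extends this to vector-valued harmonics.

**Equator sampling** (Klartag & Regev, 2011, Theorem 5.2). Let $f,f'\ge0$ be bounded with mean one. If $s=\log(2\|f\|_\infty)\log(2\|f'\|_\infty)\le h/C$, then $|\sigma_H(f'\mathcal Df)|\le Cs/h$.

Say that a real function has *size* $(A,s)$ on $H$ if $s\ge1$, $\|f\|_1\le A$ and $\|f\|_\infty\le Ae^s$.

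**Lemma 1** (One-step fluctuations). *Let $f$ have size $(A,s)$.*

*(a) If $f'$ has size $(A',s')$ and $ss'\le h/C$, then $|\sigma_H(f'\mathcal Df)|\le CAA'ss'/h$.*

*(b) For $1\le y\le h/(Cs)$, we have $\sigma_H\{|\mathcal Df|>CAsy/h\}\le e^{-y}$.*

*(c) If $s=\ell$, then $\|\mathcal Df\|_k\le CA\ell k/h$ for integers $1\le k\le h/(C\ell^2)$.*

*Proof.* Write $f=(f_++A)-(f_-+A)$. Each term has mean in $[A,2A]$ and supremum at most $2Ae^s$. Decompose $f'$ likewise and apply equator sampling four times to obtain (a).

If the set $E$ in (b) had measure above $e^{-y}$, then $f'=\operatorname{sign}(\mathcal Df)\mathbf 1_E/\sigma_H(E)$ would have size $(1,y)$ and contradict (a).

For (c), put $\xi=h|\mathcal Df|/(CA\ell)\le e^{2\ell}$. Integrating (b) gives $\sigma_H(\xi^k)\le1+k!+e^{2k\ell-h/(C\ell)}\le2+k!$. □

Write $\Pi_HF(z)=z^\top T_Hz$, with one traceless symmetric matrix per coordinate of $F$. In Frobenius norm,

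$$\|\Pi_HF\|_2^2=\frac{2\|T_H\|^2}{h(h+2)}.\tag{10}$$

**Lemma 2** (New quadratic content). *Let $F$ be bounded, $h>h_0$ and $H'=H\cap u^\perp$. There is $T'(u)$ with $\sigma_H\langle T_H,T'\rangle=0$ and $\sigma_H\|T'\|^2\le C\sigma_H\|F\|^2$ such that*

$$\|T_{H'}\|^2\le\|T_H\|^2+2\langle T_H,T'(u)\rangle+\|T'(u)\|^2.$$

*Proof.* It suffices to treat scalar $F$ and sum over coordinates. Put $P=\Pi_HF$ and $F'=F-\sigma_HF-P$, and let $T'(u)$ represent $\Pi_{H'}F'$. Then $T_{H'}$ is $T'(u)$ plus the orthogonal projection of $T_H$ onto traceless symmetric matrices on $H'$. This proves the displayed inequality.

By (10), $\langle T_H,T'(u)\rangle$ is a fixed multiple of the covariance of $P$ and $F'$ under $\sigma_{H'}$. The average of this covariance over $u$ is $\sigma_H(PF')-\sigma_H(\mathcal DP\,\mathcal DF')=0$.

Let $H''$ be a uniform subspace of codimension two in $H$. The first inequality in (8), applied on $H'$, and (10) give

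$$\sigma_H\|T'\|^2\le Ch^4\,\mathbb E(\sigma_{H''}F')^2=Ch^4\,\mathbb E[F'(z)F'(z')],$$

where $z,z'$ are independent uniform unit vectors of $H''$, given $H''$. Their joint law is rotation invariant. The last quadratic form therefore has multiplier $\mathbb EC_i^{(\gamma)}(z^\top z')/C_i^{(\gamma)}(1)$ in degree $i$, where $C_i^{(\gamma)}$ is the Gegenbauer polynomial with $\gamma=(h-2)/2$.

The law of $z^\top z'$ is the orthogonality measure for parameter $\gamma-1$. The recurrence

$$(i+\gamma-1)C_i^{(\gamma-1)}=(\gamma-1)\big(C_i^{(\gamma)}-C_{i-2}^{(\gamma)}\big)$$

shows that the numerator is $1$ for even $i$. It is $0$ for odd $i$ by symmetry. Since $C_i^{(\gamma)}(1)=\binom{i+h-3}i$, every multiplier outside degrees zero and two is at most $Ch^{-4}$. □

### A.2 Stability under weak tilts

Through Appendix A.4, fix $g(u,\eta)\in(0,1]$ with $a=\mathbb Eg\ge1-\lambda$, and put $\phi=1-\bar g$. Call $H$ *regular* if $\sigma_H\phi\le300\lambda$.

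Consider a chain $H_0=\mathbb R^d$, $H_j=H_{j-1}\cap u_j^\perp$ for $j\le n$. Call it *weakly tilted* if, given the past, $u_j$ has a density $\bar w$ with respect to $\sigma_{H_{j-1}}$ satisfying

$$\bar w\le2,\qquad\|\bar w-1\|_1\le\delta:=C_1\lambda\ell.$$

Here $C_1\ge1$ is an absolute constant supplied by the construction in Appendix A.3. The Haar chain has $\bar w=1$. Note that $\delta K\ell^2\le C\theta^2$ and that $\bar w-1$ has size $(\delta,\ell)$.

**Lemma 3** (Subspace averages). *For a weakly tilted chain and $0\le j\le n$, the following hold.*

*(a) $H_j$ is regular with probability at least $1-e^{-4K}$.*

*(b) If $f>0$ and $\sup f\le e^{2K}\inf f$, then $\mathbb E\sigma_{H_j}f=(1+O(\theta))V$, where $V=\sigma f$.*

*(c) Suppose also that $\|F\|^2\le f$, $\sigma F=0$ and $\Pi F=0$. With $h=d-j$, we can write $\sigma_{H_j}F=U_j+U_j'$, where*

$$\mathbb EU_j=0,\qquad\mathbb E\|U_j\|^2\le CV\min\left\{\frac1h,\frac{\theta^2d^2}{h^3}\right\},\qquad\mathbb E\|U_j'\|^2\le C\lambda^2\ell^6V.$$

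*Proof.* In one-step estimates, $H$ is the current subspace and $h$ its dimension. A subspace average has increment $\mathcal Df(u)$, with conditional mean $\sigma_H((\bar w-1)\mathcal Df)$.

(a) The function $\psi=\phi+\lambda$ has size $(\sigma_H\psi,\ell)$ on every $H$. By Lemma 1, its relative increment $\xi=\mathcal D\psi/\sigma_H\psi$ conditionally satisfies

$$|\mathbb E\xi|\le C\delta\ell^2/h,\qquad\mathbb E|\xi|^i\le2(C\ell i/h)^i\quad\text{for }i\le k:=\lceil K\rceil.$$

Expanding and using $\binom ki\le(ek/i)^i$ gives

$$\mathbb E(1+\xi)^k\le1+Ck\delta\ell^2/h+C(k\ell/h)^2.$$

The last two terms sum over all steps to at most $Ck\delta\ell^3+Ck^2\ell^2/h_0\le k$. Since $\sigma\psi\le2\lambda$, we obtain $\mathbb E(\sigma_{H_j}\psi)^k\le(2e\lambda)^k$. Markov's inequality and $2e/300<e^{-4}$ prove (a).

(b) The function $f$ has size $(\sigma_Hf,2K)$ on every $H$. Its relative drift is at most $C\delta K\ell/h$ in absolute value. These bounds sum to $O(\theta^2)$.

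(c) Put $x_j^2=\mathbb E\|T_{H_j}\|^2$, so that $x_0=0$. Lemma 2, part (b), and $\|\bar w-1\|_2\le\sqrt\delta$ give

$$x_{j+1}^2\le x_j^2+C\sqrt{\delta V}\,x_j+CV.$$

Summing and taking the maximum over $j$ yields $x_j^2\le C(d^2\delta+d)V\le C\theta^2d^2V$. Together with (10) and $\|\Pi_HF\|_2^2\le\sigma_Hf$, this gives

$$\mathbb E\|\Pi_HF\|_2^2\le CV\min\{1,\theta^2d^2/h^2\}.$$

Let $U_j$ be the martingale part of $\sigma_{H_j}F$ and $U_j'$ its accumulated drift. By (8), $\bar w\le2$ and $\theta d\ge1$, a martingale increment has second moment at most $CV\min\{h^{-2},\theta^2d^2h^{-4}\}$. Summation proves the bound on $U_j$.

By self-adjointness, a drift increment equals $\sigma_H(F\,\mathcal D(\bar w-1))$. Lemma 1(c) bounds its norm by $C(\delta\ell/h)\sqrt{\sigma_Hf}$. Hence $\|U_j'\|_{L^2}\le C\delta\ell^2\sqrt V$. □

### A.3 Absorbing the Laplace weight

Call the first $n$ features of each block *leading*. Let $\mathbb P$ be their law in the orthogonal bank.

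**Lemma 4** (Change of measure). *There is a law $\mathbb P^*$ under which the blocks are independent and weakly tilted, with the following properties.*

*(a) From a regular subspace $H$, the next direction and mark have density $g(u,\eta)r^*(u)$ relative to their conditional law under $\mathbb P$. Here $\|r^*-1\|_\infty\le C\theta$ and $\|r^*-1\|_2\le C\lambda\ell$.*

*(b) There is an event $\mathcal G$, of probability at least $1-CMe^{-4K}$ under both laws, on which $H_0,\dots,H_n$ are regular in every block and*

$$\Big(\prod_{m\ \mathrm{leading}}g_m\Big)\,d\mathbb P=(1+O(\theta))\,a^M\,d\mathbb P^*.\tag{11}$$

*Proof.* From an irregular subspace, use the untilted step. At step $j$ from a regular $H=H_{j-1}$, put $a_{j-1}=\sigma_H\bar g\ge1/2$ and $\zeta=\mathcal D\phi/a_{j-1}$. Define

$$r(u)=\begin{cases}(1-\zeta(u))^{n-j},&h|\zeta(u)|\le\theta,\\1,&\text{otherwise},\end{cases}\qquad r^*=\frac r{\sigma_H(\bar gr)}.$$

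The function $\phi$ has size $(300\lambda,\ell)$ on $H$, and $\lambda\ell K\le\theta^2$. By Lemma 1(b), the second case has $\sigma_H$-probability at most $e^{-4K}$. Parts (c) and (a) give

$$\|\zeta\|_2\le C\lambda\ell/h,\qquad|\sigma_H(\bar g\zeta)|=|\sigma_H(\phi\zeta)|\le C\lambda^2\ell^2/h.$$

Expanding $r$ to second order and using $n-j\le h$,

$$\begin{aligned}\sigma_H(\bar gr)&=a_{j-1}-(n-j)\sigma_H(\bar g\zeta)+O\big(h^2\|\zeta\|_2^2+he^{-4K}\big)\\&=a_{j-1}\big(1+O(\lambda^2\ell^2)\big).\end{aligned}\tag{12}$$

Since $|r-1|\le C\min\{\theta,h|\zeta|\}$, part (a) follows. The direction density $\bar w=\bar gr^*$ satisfies $\bar w\le2$ and $\|\bar w-1\|_1\le C\lambda\ell$. This fixes $C_1$.

Let $\mathcal G$ be the event that all subspaces are regular and the second case never occurs. Lemma 3(a) and $\bar w\le2$ give its probability bounds. On $\mathcal G$, the value of $r$ at step $j$ is $r_j=(a_j/a_{j-1})^{n-j}$. Within each block,

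$$\prod_{j=1}^n\frac{r_j}{a_{j-1}}=\prod_{j=1}^n\frac{a_j^{n-j}}{a_{j-1}^{n-j+1}}=a^{-n}.$$

Over all blocks, the error factors in (12) multiply to $1+O(M\lambda^2\ell^2)=1+O(\theta^2)$. Finally, $Bh_0\lambda\le2\theta$ gives $a^{Bn}=(1+O(\theta))a^M$. □

### A.4 The weighted second moment

**Proposition 1** (Residual sums). *Let $X(u,\eta)$ satisfy $g\|X\|^4\le M^5$, and suppose $F=\overline{gX}$ has $\sigma F=0$ and $\Pi F=0$. For every vector $z$ with $\|z\|\le2M$, the orthogonal bank satisfies*

$$\mathbb E\Big[\Big\|z+\sum_mX_m\Big\|^2\prod_mg_m\Big]=(1+O(\sqrt\theta))\,a^M\big(\|z\|^2+M\mathbb E[g\|X\|^2]\big)+O(Me^{-K}).$$

*Proof.* Put $f=\overline{g\|X\|^2}+e^{-K}$ and $V=\sigma f$. Lemma 3 applies to $f$ and $F$.

**Leading features under $\mathbb P^*$.** Let $X_j^*=X_j\mathbf 1\{H_{j-1}\text{ is regular}\}$. On a regular subspace, Lemma 4(a) gives conditional mean

$$\sigma_H(Fr^*)=\sigma_HF+O\big(\lambda\ell\sqrt{\sigma_Hf}\big).$$

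Irregular subspaces contribute an $L^2$ error of at most $M^Ce^{-2K}\le\lambda\sqrt V$. The conditional mean of $X_j^*$ is therefore $U_{j-1}$ plus a term of $L^2$ norm at most $C\lambda\ell^3\sqrt V$.

Splitting the sum at $h=\theta d$, Lemma 3(c) gives

$$\sum_j\|U_j\|_{L^2}\le C\sqrt V\sum_{h\le d}\min\{h^{-1/2},\theta dh^{-3/2}\}\le C\sqrt{\theta dV}.$$

Let $S_k^*$ sum the first $k\le n$ variables $X_j^*$ of every block. The $U_j$ are centered and the blocks are independent. Hence the sum of conditional means in $S_k^*$ has $L^2$ norm at most

$$C\sqrt{B\theta dV}+CM\lambda\ell^3\sqrt V\le C\sqrt{\theta MV}.\tag{13}$$

Lemmas 3 and 4(a) also give $\mathbb E^*\|X_j^*\|^2=(1+O(\theta))V+O(e^{-K})$. Each conditional mean has second moment $O(\theta V)$, because $1/h_0\le\theta$. The martingale part of $S_k^*$ thus has second moment $Bk[(1+O(\theta))V+O(e^{-K})]$. With (13), this yields

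$$\begin{aligned}\mathbb E^*\|z+S_n^*\|^2&=(1+O(\sqrt\theta))(\|z\|^2+MV)+O(Me^{-K}),\\\mathbb E^*\|S_{h_0}^*\|^2&\le C\theta MV.\end{aligned}\tag{14}$$

**Return to the orthogonal bank.** The sums in (14) have fourth moments at most $M^C$. Restricting to $\mathcal G$ therefore changes their second moments by at most $M^Ce^{-2K}$. Under the orthogonal law, the corresponding squared sums times $\prod g_m$ are bounded by $M^C$, so $\mathcal G^c$ contributes at most $M^Ce^{-4K}$.

Given the leading features, each remaining direction is uniform on its block's $H_n$. On $\mathcal G$, the inequality $\prod g_m\ge1-\sum(1-g_m)$ shows that the product of the remaining weights has conditional mean in $[1-300Bh_0\lambda,1]\subset[1-C\theta,1]$. Equations (11) and (14) now prove the claimed formula with the sum restricted to leading features and the product taken over all features.

**Remaining features.** Let $S'$ sum $X_m$ over the last $h_0$ features of every block. By exchangeability within blocks, these may be replaced by the first $h_0$. Dropping the nonleading weights and applying (11) and (14) gives

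$$\mathbb E\Big[\|S'\|^2\prod_mg_m\Big]\le C\theta a^MMV+M^Ce^{-4K}.$$

Combine the two sums using $\big|\|v+S'\|^2-\|v\|^2\big|\le\sqrt\theta\|v\|^2+2\theta^{-1/2}\|S'\|^2$. □

### A.5 Proof of Theorem 1

Fix $t>0$ and put $g=e^{-tW}$ and $Y=tZ$. Then $g\|Y\|\le1$, $g\|Y\|^2\le1$ and $g\|Y\|^4\le5$. Write $\tilde b=\mathbb E[gY]$, $\tilde c=\mathbb E[g\|Y\|^2]$ and $Y_2=\Pi\,\overline{gY}$. The quantities $R_M^\perp$, $R_M$ and $\Delta_M$ are the respective integrals against $dt/t$ of

$$I^\perp=\mathbb E\Big[\Big\|\sum_mY_m\Big\|^2\prod_mg_m\Big],$$

$$I=M\tilde ca^{M-1}+M(M-1)\|\tilde b\|^2a^{M-2},\qquad J=M\|Y_2\|_2^2a^{M-1}.$$

We first show that, for every $t$,

$$|I^\perp-I+J|\le C\sqrt\theta\,I+CM^2e^{-K}.\tag{15}$$

**The case $a<1-\lambda$.** Here $J\le I\le CM^2e^{-K}$. The function $\tilde g=1-\lambda(1-g)/(1-a)$ lies between $g$ and $1$ and has mean $1-\lambda$. Cauchy–Schwarz, symmetry of the bank, and Lemma 4 for $\tilde g$ give

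$$I^\perp\le M^2\,\mathbb E\prod_{m<M}g_m\le M^2\,\mathbb E\prod_{m\ \mathrm{leading}}\tilde g_m\le CM^2e^{-K}.$$

**The case $a\ge1-\lambda$.** Let $P=\mu+P_2$ be the projection of $Y$ onto harmonics of degrees zero and two, in the norm $(\mathbb E[g\|\cdot\|^2])^{1/2}$. Put $X=Y-P$. Then $\overline{gX}$ is orthogonal to both degrees. Since $P_2$ sums to zero over each block,

$$\sum_mY_m=M\mu+\sum_mX_m.$$

For any $P',P''$ of these degrees, Hölder's inequality and (9) give

$$\sigma(\phi\|P'\|\|P''\|)\le\lambda^{1-1/\ell}\|P'\|_{2\ell}\|P''\|_{2\ell}\le C\lambda\ell^2\|P'\|_2\|P''\|_2.\tag{16}$$

Thus $\tilde c=\mathbb E[g\|X\|^2]+(1+O(\lambda\ell^2))\|P\|_2^2$, and in particular $\|P\|_2^2\le2\tilde c\le2$. By (10), $\|P\|_\infty\le Cd$. Proposition 1 therefore applies with $z=M\mu$.

Project the identity $\overline{gY}=P-\phi P+\overline{gX}$ onto degrees zero and two. By (16),

$$\|\mu-\tilde b\|+\|P_2-Y_2\|_2\le C\lambda\ell^2\sqrt{\tilde c}\le C\theta\sqrt{\tilde c/M}.$$

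It follows that

$$M^2\|\mu\|^2+M\mathbb E[g\|X\|^2]=M\tilde c+M(M-1)\|\tilde b\|^2-M\|Y_2\|_2^2+O(\theta)\big(M\tilde c+M^2\|\tilde b\|^2\big).$$

Since $a=1-O(\theta)$, Proposition 1 proves (15).

**Integration.** Put $T=e^{K/2}$. Integrating (15) over $|\log t|\le T$ gives at most $C\sqrt\theta R_M+CM^2e^{-K/2}$.

For the remaining range, let $S=\sum_mW_m$. Under either bank, the risk integrand is at most $\mathbb E[(tS)^2e^{-tS}]$, and $J\le I$. If $\Gamma$ is an independent variable with density $se^{-s}$, then

$$\int_{|\log t|>T}\mathbb E[(tS)^2e^{-tS}]\frac{dt}t=\Pr(|\log\Gamma-\log S|>T)\le\frac{C+\mathbb E|\log S|}T.$$

Jensen's inequality gives $\mathbb E(\log S)_+\le\log(1+M)$. Also $\mathbb E(\log S)_-\le\mathbb E(\log W)_-\le\mathrm{KL}(q\|Q)+1$. The total additive error is at most $CM^2(1+\mathrm{KL}(q\|Q))e^{-K/2}$, which proves (4). □

## B The Size of the Quadratic Correction

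**Proof of Theorem 2.** Take $\rho=1$ and $f_t=\overline{tZe^{-tW}}$. Let $A(t)=\mathbb E[tWe^{-tW}]=-ta'(t)$. Then

$$\|f_t\|_1\le A(t)\le1-a(t),\qquad\|f_t\|_2^2\le t^2c(t).$$

For $k\ge2$, the dual of (9) and interpolation give

$$\|\Pi f_t\|_2^2\le k^2\|f_t\|_{k/(k-1)}^2\le k^2\big(A(t)^2\big)^{1-2/k}\big(t^2c(t)\big)^{2/k}.$$

Integrate against $M^2a(t)^{M-1}dt/t$. The left side becomes $M\Delta_M$. By (2), the integral of $t^2c(t)$ is at most $MR_M$. The integral of $A(t)^2$ is at most

$$M^2\int_0^1(1-a)a^{M-1}da=\frac M{M+1}\le1.$$

Hölder's inequality and rescaling therefore yield

$$M\Delta_M\le\rho^2k^2\nu^{2/k}.\tag{17}$$

Choose $k=\log\nu$ to obtain the first claim. Since $R_M\ge\rho^2/M$, the last term in (5) is $o(R_M)$, and (6) follows. □

**Proof of Corollary 1.** The numbers $\beta_i\rho_i^2$ are probability weights. By (17) and concavity, $M\sum_i\beta_i\Delta_{M,i}\le k^2\mathcal F_M(q)^{2/k}$. Take $k=\log\mathcal F_M(q)$ and use that $\log^2s/s$ decreases for $s\ge e^2$. Then sum (5) over the rows with weights $M\beta_i$. Its last terms contribute $o(1)$. □

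**Verification of Example 1.** Here $o=0$, $\rho=1$, and, with subscripts denoting coordinates,

$$Z=\tfrac12e^{-s^2/2}\big(\cosh(s\omega_1)-\cosh(s\omega_2)\big),\qquad\mathbb EZ^2=\tfrac12(\cosh(s^2)-1)=\nu.$$

The law of $(W,Z)$ does not depend on $d$. It has $\mathbb EW=1$, $\mathbb EZ=0$ and finite fourth moments. Under these conditions $MR_M\to\mathbb EZ^2$ (Anonymous, 2027, Proposition 3).

The difference between $d(u_1^2-u_2^2)$ and $\omega_1^2-\omega_2^2$ tends to zero in $L^2$. The latter has norm $2$, and $\mathbb E[Z(\omega_1^2-\omega_2^2)]=s^2$. Hence $\liminf b_2(y/M)^2\ge s^4/4$ for each $y>0$, while $a(y/M)^{M-1}\to e^{-y}$. Substituting $t=y/M$ in (3) and applying Fatou's lemma gives

$$\liminf M\Delta_M\ge s^4/4\ge\tfrac14\log^2\nu.$$

The divergence $\mathrm{KL}(q\|Q)$ is constant, so (5) completes the verification. □

## C A Row on Which Orthogonality Fails

We prove Theorem 3. All estimates hold for sufficiently large $d$, uniformly in $K$. Let $\kappa=K/d$ and let $\Psi$ be the standard normal upper tail. Choose $\tau\ge2$ so that

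$$p:=\Psi(\tau)/3\quad\text{satisfies}\quad p\tau^2=\kappa/200.$$

Such a $\tau$ exists by continuity. Since $\tau^2\Psi(\tau)\le2e^{-\tau^2/4}$, we have $\tau^2\le4\log(134/\kappa)$ and $\kappa\tau^2\le50$. Set

$$P_0=\Psi(\sqrt K)(1-p)^{d-1}\ge e^{-0.6K}.$$

**Construction.** For labels $r=0,1,2$, take slopes $\Lambda_r=0,d^3,d^6$ and thresholds $\tau_r=0,\sqrt K,\tau$, respectively. Define

$$x=e_2,\qquad y_r=(\Lambda_r^2/2-\Lambda_r\tau_r)e_2+rd^7e_3,\qquad v_r=\mathbf 1\{r=1\},$$

$$c_r=x+y_r-\Lambda_re_1,\qquad q=\tfrac13\sum_r\mathcal N(c_r,I_d).$$

Write a draw with label $r$ as $c_r+\epsilon$, and let $\zeta=e_1^\top\epsilon$. Under either bank, all $\|\epsilon_m\|\le d$ except with probability at most $e^{-d^2/4}$. On this event, the separation along $e_3$ makes all terms with other labels in $Q$ and $q$ smaller by a factor $e^{-d^2}$. Up to a common constant and relative error $O(e^{-d^2})$, the weight of the draw is therefore

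$$\exp\big(\Lambda_r(\zeta-\tau_r)\big).\tag{18}$$

Also $o=\alpha_1\le e^{-d^2}$, so $Z/W=\mathbf 1\{r=1\}+O(e^{-d^2})$. Let $\widehat\pi$ be the fraction of the weights (18) carried by label 1. Under either bank, the risk is $\mathbb E\widehat\pi^2+O(e^{-d^2/4})$.

**Independent bank.** Suppose all $\|\epsilon_m\|\le d$ and label 0 appears. Then $\widehat\pi\le de^{-d^2}$ unless some label-1 draw has $\zeta\ge\sqrt K-1/d$ and every label-2 draw has $\zeta\le\tau+1/d$. Label 0 is absent with probability $(2/3)^d$. Hence

$$R_M\le d\,\Psi(\sqrt K-1/d)(1-p+1/d)^{d-1}+2(2/3)^d\le CdP_0.\tag{19}$$

**Orthogonal bank.** Let $E$ be the event that the first draw has label 1, $\zeta_1\ge\sqrt K+1/d$ and $\varrho_1\le2\sqrt d$. Gaussian concentration gives $\Pr(\varrho>\sqrt d+s)\le e^{-s^2/2}$. Since $K\le d/2$, we have $\Pr(E)\ge\Psi(\sqrt K)/C$. If $E$ holds and no label-2 draw has $\zeta>\tau$, then $\widehat\pi\ge1/2$.

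The first row of the Haar matrix is uniform on the sphere. Writing $u_{11}$ for its first entry, we may represent the other coordinates as

$$\zeta_m=\sqrt{1-u_{11}^2}\;\varrho_m\frac{\xi_m}{\|\xi\|}\qquad(m\ge2),$$

where $\xi\sim\mathcal N(0,I_{d-1})$ is independent of $u_{11}$ and the marks. On $E$ we have $u_{11}^2\ge\kappa/4$, so the square root is at most $1-\kappa/8$. Thus no label-2 draw exceeds $\tau$ if the following three events hold:

1. Every $\varrho_m$ with $m\ge2$ is at most $(1+\kappa/50)\sqrt d$.
2. Every label-2 draw with $m\ge2$ has $\xi_m\le(1+\kappa/50)\tau$.
3. $\|\xi\|^2\ge(1-\kappa/50)d$.

These events are jointly independent of $E$. The first is independent of the other two, and it has probability at least $1/2$ because $\kappa^2d\ge\log^2d$.

The second has probability $(1-p')^{d-1}$, where $p'=\Psi((1+\kappa/50)\tau)/3$. The inequality $\Psi(\tau+s)\le e^{-\tau s}\Psi(\tau)$ gives

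$$p'\le pe^{-\kappa\tau^2/50}\le p-\kappa^2/20000.$$

Given the second event, the $\xi_m$ remain iid. Their fourth moment is at most $4$. Their second moment is at least $1-2p\tau^2=1-\kappa/100$, because a standard normal $N$ satisfies $\mathbb E[N^2;N>\tau]\le2\tau^2\Psi(\tau)$. The conditional mean of $\|\xi\|^2$ therefore exceeds the third threshold by at least $K/100-1$, and its variance is at most $4d$. By Chebyshev's inequality, the third event has conditional probability at least $1/2$.

Combining these estimates,

$$R_M^\perp\ge\frac1C\Psi(\sqrt K)(1-p')^{d-1}\ge\frac{P_0}C\,e^{K^2/(Cd)}.$$

Since $P_0\ge e^{-0.6K}$, the first bound in (7) follows. The second follows from (19), because $K^2/d\ge\log^2d$ absorbs the factor $Cd$ after enlarging $C$. □
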